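# THE COST OF MAKING HETEROSCEDASTIC REGRESSION DATA GAUSSIAN: A SMOOTHNESS THRESHOLD AT (1+√17)/8

Claude

*Autonomous unpublished manuscript*

We consider regression on an interval, with a possibly clustered fixed design and a regression function in a Hölder ball of exponent $\beta\in(1/2,1]$. The errors are independent and centered, with uniformly bounded moments of every order and variances not exceeding a known $\sigma^2$. Otherwise their distributions are unknown and may all differ. We ask whether the data can be randomized into a sample that is close in total variation to one with i.i.d. $N(0,\sigma^2)$ errors. This is possible if $\beta>\beta_0=(1+\sqrt{17})/8$. It is impossible if $1/2<\beta<\beta_0$, even for normal errors. In that range the variance must be raised by a factor $1+n^{1/(2\beta)-1+o(1)}$, and this suffices. For $\beta>\beta_0$, every confidence band for the Gaussian model with variance $\sigma^2$ therefore carries over without asymptotic loss, whatever data-driven tuning it uses.

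*Keywords:* Nonparametric regression; heteroscedasticity; Le Cam deficiency; confidence bands; wild bootstrap; real-rooted polynomials

*Mathematics Subject Classification:* Primary: 62B15; Secondary: 62G08, 62G15

## 1. INTRODUCTION

Much of the theory of confidence bands is developed for normal errors with known variance. In practice neither the error distributions nor the way they change along the design is known.

Neumann and Polzehl (1998) overcame this difficulty for bands around a local polynomial estimator. They allowed clustered designs and non-identically distributed errors, with no regularity of the variance function, and coupled the estimation error with its wild bootstrap version. Their approximation concerns one linear smoother in the supremum norm. A data-driven global bandwidth required a separate argument, and they avoided local bandwidths because their bootstrap does not reproduce the selection step. Later results, such as those of Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Masini and Underwood (2026), cover many more statistics, but still concern a specified process or its supremum.

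This suggests asking whether the unknown errors can be exchanged for known Gaussian ones once and for all, before any procedure is chosen. The appropriate distance is then total variation, and the question is one about Le Cam's deficiency.

For known error distributions the relevant smoothness threshold is $1/2$; see Brown and Low (1996), Brown and Zhang (1998) and Grama and Nussbaum (1998, 2002). Two papers come closest to our problem. Carter (2007) treated normal errors with unknown variance and obtained equivalence to a mixed Gaussian experiment. He needed $\beta>1/2$ for constant variance, and $\beta>3/4$ for a sufficiently smooth, in particular differentiable, log-variance. Cai and Zhou (2009) treated i.i.d. symmetric errors with unknown density, and showed that bin medians form an approximately Gaussian experiment if $\beta>3/4$. Both rely on neighboring errors having the same or nearly the same distribution.

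We work under the error and design assumptions of Neumann and Polzehl, where no such information is available. If all variances are at most $\sigma^2$, one expects the data to be at least as useful as a sample with $N(0,\sigma^2)$ errors. For normal errors with known variances this is trivial, since one can add noise. For unknown distributions we show that it is true when

$$\beta>\beta_0=\frac{1+\sqrt{17}}8=0.6403\ldots$$

and false when $1/2<\beta<\beta_0$. In the latter range we determine the exponent of the necessary increase in variance. It amounts to a loss of $n^{1/(2\beta)+o(1)}$ observations. Unknown variances alone force this loss, and unknown skewness or discreteness of the errors does not increase its exponent.

The construction has several borrowed ingredients.

- Products $\prod(1+z\varepsilon_j)$, which have mean one for all independent centered errors, are familiar from McLeish (1974).
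- Reductions through signed kernels that are nearly positive were developed, for known source distributions, by Lou, Bresler and Pananjady (2024).
- Our recursion uses the link between rank-one updates and real-rooted polynomials, as in Batson, Spielman and Srivastava (2012). It also resembles the stochastic localization of Eldan (2013).
- The passage from Poisson to normal variables follows Komlós, Major and Tusnády (1975), Nussbaum (1996) and Brown, Carter, Low and Zhang (2004). The use of two half-samples is also taken from Nussbaum.

The main new step is to extract only part of the information in a group of observations. The remainder is stored in a list of artificial residuals and passed on to the next larger group.

## 2. THE METHOD AND THE MAIN RESULTS

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

at nonrandom points $0\le x_1\le\dots\le x_n\le1$. We make three assumptions.

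$(A_E)$ The $\varepsilon_i$ are independent, $E\varepsilon_i=0$, $v_{\inf}\le E\varepsilon_i^2\le\sigma^2$, and $E|\varepsilon_i|^M\le C(M)$ for all $i$ and $M$.

$(A_D)$ Every subinterval of $[0,1]$ of length $\ell$ contains at least $C_1(n\ell-\log n)$ and at most $C_2(n\ell+\log n)$ design points.

$(A_S)$ $|m(x)|\le L$ and $|m(x)-m(x')|\le L|x-x'|^\beta$ for all $x,x'$, where $1/2<\beta\le1$.

All constants are fixed and known. We take $C_1,C_2,L>0$ and $0\le v_{\inf}<\sigma^2$, with $C(M)$ large enough to admit $N(0,\sigma^2)$ errors. Classes of higher smoothness are contained in one with $\beta=1$. The letters $c$ and $C$ denote generic positive constants.

**Definition 2.1** For $\eta\ge0$ let

$$\mathrm{Def}_n(\eta)=\inf\ \sup\ \big\|\mathcal L(Z)-N\big((m(x_i))_{i\le n},\,\sigma^2(1+\eta)I_n\big)\big\|_{TV}.$$

The infimum is over all Markov kernels producing $Z\in\mathbb R^n$ from $(Y_1,\dots,Y_n)$. The supremum is over all $m$ and all error distributions obeying $(A_S)$ and $(A_E)$. Total variation is normalized to be at most one.

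**THEOREM 2.1** *Assume $(A_D)$, $(A_E)$, $(A_S)$.*

*(i) If $\beta>\beta_0$, then $\mathrm{Def}_n(0)=O(n^{-c})$ for some $c>0$.*

*(ii) If $1/2<\beta\le\beta_0$ and $\delta>0$, then $\mathrm{Def}_n(n^{1/(2\beta)-1+\delta})=O(n^{-c})$ for some $c>0$.*

**THEOREM 2.2** *Assume $(A_D)$, $(A_E)$, $(A_S)$ with $1/2<\beta<\beta_0$. If $0\le\eta_n\le n^{1/(2\beta)-1-\delta}$ for some $\delta>0$, then $\mathrm{Def}_n(\eta_n)\to1$. This remains true if only normal errors with variances in $[(1-n^{-c})\sigma^2,\sigma^2]$ are admitted, for a suitable $c>0$.*

We do not decide whether $\mathrm{Def}_n(0)\to0$ at $\beta=\beta_0$.

**Remark 1** The threshold arises from a comparison of two quantities. The function $m$ has to be resolved on about $n^{1/(2\beta)}$ cells, and each cell costs about one observation. On the other hand, a relative increase in variance of smaller order than $n^{-1/(4\beta+2)}$ can be undone within the Gaussian model; compare Mammen (1986) on the value of additional observations. The equation $1-1/(2\beta)=1/(4\beta+2)$ is $4\beta^2-\beta-1=0$, whose positive root is $\beta_0$.

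**Remark 2** The bound $\sigma^2$ may be replaced by a known envelope $\sigma^2(x)$, if $\sigma(\cdot)$ is positive and $\beta$-Hölder. One divides $Y_i$ by $\sigma(x_i)$.

**Definition 2.2** A sequence is *negligible* if it is $O(n^{-\lambda})$ for every $\lambda$. We write $V=\tilde O(v)$ if $P(|V|>n^\delta v)$ is negligible for every $\delta>0$. Such statements are uniform over all admissible distributions and all bins introduced below. For processes they refer to the supremum over time.

### 2.1. Cells, Bins and Residuals

From now on $\sigma=1$. For the construction we may assume $\beta\le0.65$, since the classes $(A_S)$ are nested. Fix $0<a<1-1/(2\beta)$ and $0<\rho<a/400$, and put

$$N_0=\lfloor n^a\rfloor,\qquad R=\lfloor n^\rho\rfloor,\qquad B=R^{10},\qquad N_l=N_0B^l,\qquad r_l=R^{-9l}.$$

Let $l^*$ be the largest integer with $R^{9l^*}\le N_0B^{-30}$. Then $l^*$ is bounded and $r_{l^*}\le B^{31}/N_0$. Since $a<0.231$, we also have $N_{l^*}\le N_0^{19/9}\le\sqrt n$.

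Divide the sample into consecutive *cells* of $N_0+1$ or $N_0+2$ observations, their number being a multiple of $B^{l^*-1}$. In each cell, set aside one of the first $N_0+1$ observations, chosen uniformly at random. Discard the $(N_0+2)$nd observation if there is one.

The remaining $N_0$ indices of a cell form a *bin* of level 0. For $1\le l<l^*$, a bin of level $l$ is the union of $B$ consecutive bins of level $l-1$, its children. Finally, consecutive bins of the highest level are grouped into *segments* of between $\sqrt n$ and $3\sqrt n$ indices.

For a bin $I$ of level $l$ we abbreviate

$$N=N_l,\quad r=r_l,\quad r'=r_{l+1},\quad k=Nr,\quad k'=Nr',\quad \omega=\frac1{N_0r}.$$

The number $k$ is the information still present in $I$, measured in observations. Of this, $k-k'$ will be extracted. We note that

$$N_0\le k\le \min(N,n^{0.26}),\qquad k'\ge k/B,\qquad N/k^2\le\omega\le B^{-30},\qquad k\omega=N/N_0. \tag{2.2}$$

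By $(A_D)$ and $(A_S)$, the means $m_i=EY_i$ satisfy

$$|m_i-m_j|\le C\big((|i-j|+\log n)/n\big)^\beta. \tag{2.3}$$

We assume provisionally that a centering constant is known on each segment, such that the residuals $e_j$ obtained by subtracting it satisfy

$$|e_j|\le\tau,\qquad \operatorname{var}(e_j)\le1,\qquad |\Delta_j|\le\Delta=n^{-1/4-c_0},\quad\text{where }\Delta_j=Ee_j. \tag{2.4}$$

Here $c_0>0$ and $2\le\tau=n^{o(1)}$. This assumption is removed in the proof of Theorem 2.1.

The observations set aside serve to estimate third moments. Let $\kappa=\kappa_I$ be the average of their cubed residuals over the cells of $I$. Put

$$J=2\tau^3,\qquad \pi_\pm=\frac{1\pm\kappa/J}{2J^2},\qquad D_I=\sum_{j\in I}e_j^3-N\kappa_I.$$

The cells contribute independent centered terms to $D_I$, each bounded by $2N_0\tau^3$. The same is true of the conditional expectation of $D_I$, given the positions and values set aside. By Hoeffding's inequality, outside an event of negligible probability, this conditional expectation is at most $\tau^3\sqrt{NN_0}\log n$ in absolute value for every $I$.

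The three lemmas below are conditional on any outcome with this property. The remaining residuals are then still independent and satisfy (2.4), and

$$D_I=\tilde O\big(\sqrt{NN_0}\big). \tag{2.5}$$

### 2.2. The Randomization

With a finite list $y$ of real numbers we associate

$$G(z)=\prod_j(1+zy_j),\qquad S=\sum_jy_j,\qquad W=\sum_jy_j^2.$$

If $1+\xi S\neq0$, the matrix determinant lemma gives

$$\frac{G(z)+\xi G'(z)}{1+\xi S}=\det\Big(\mathrm{Id}+z\Big[\operatorname{diag}(y)-\frac{\xi}{1+\xi S}\,yy^T\Big]\Big). \tag{2.6}$$

The left side thus again belongs to a real list, consisting of the eigenvalues of the symmetric matrix in brackets.

The bins are processed from level 0 upwards, each with fresh random numbers.

*Step 1.* At level 0, take the list $(e_j)_{j\in I}$. At a higher level, concatenate the final lists of the children.

*Step 2.* Let $W^\circ=(N^2/k)(1-B^4\sqrt\omega)$ and $q=\lceil k/B^2\rceil$. If $W<W^\circ$, append $q$ numbers $\pm\sqrt{(W^\circ-W)/q}$ with independent fair signs. Call the polynomial of the resulting list $G_0$.

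*Step 3.* Put $\xi=J/N$ and $\partial=d/dz$. For $0\le t\le k-k'$, run two counting processes $X_\pm(t)$ with intensities $\pi_\pm(1\pm\xi S_{t-})$. The list at time $t$ is that of $G_t=H_t/H_t(0)$, where

$$H_t(z)=(1+\xi\partial)^{X_+(t)}(1-\xi\partial)^{X_-(t)}\,G_0\big(z-\xi(\pi_+-\pi_-)t\big). \tag{2.7}$$

Record the final counts $X_{I\pm}$ and pass on the final list.

The bin *fails*, and its processing stops, as soon as

$$|S|>N/B\qquad\text{or}\qquad W>(1+1/B)N^2/(k-t). \tag{2.8}$$

This is also checked, with $t=0$, after Steps 1 and 2. A bin with a failed child fails too. After a failure the output is arbitrary. Before a failure the intensities are positive, since $J/B\to0$, and $H_t(0)>0$.

**LEMMA 2.1** *The probability that some bin fails is negligible.*

Put $\mu_{I\pm}=(k-k')\pi_\pm$. Under a reference measure $P_0$, let the counts be independent Poisson variables with these means. For a vector $\theta$ indexed by a segment, write $\bar\theta_I$ for its average over $I$, and define

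$$\Lambda(\theta)=\prod_{I,\pm}(1\pm J\bar\theta_I)^{X_{I\pm}}\exp(\mp\mu_{I\pm}J\bar\theta_I),\qquad F(\theta)=\prod_j(1+\theta_j\Delta_j).$$

The first product runs over the bins of all levels in the segment. It is the likelihood ratio of Poisson variables with means $\mu_{I\pm}(1\pm J\bar\theta_I)$. Let $\Lambda_1$ be its value at $\theta=(\Delta_j)$. Substituting partial derivatives for the coordinates of $\theta$, let $\tilde\Lambda=[\Lambda(\nabla)F](0)$.

**LEMMA 2.2** *Let $p$ be the density, with respect to $P_0$, of the counts produced in a segment. Then $E_0|p-\tilde\Lambda|$ is negligible, and $E_0(\tilde\Lambda-\Lambda_1)^2\le C\sqrt n\,\Delta^4$.*

At this point the error distributions have disappeared. It remains to convert a known Poisson experiment.

**LEMMA 2.3** *There is a randomization of the counts, depending only on the $\mu_{I\pm}$, into variables $U_I$ whose joint law over all bins is within $O(n^{-c})$ in total variation of that of independent $N\big((k-k')\bar\Delta_I,\,k-k'\big)$ variables. Here $\bar\Delta_I$ is the average of the $\Delta_j$ over $I$.*

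## 3. CONSEQUENCES FOR CONFIDENCE BANDS

Let $Z$ be the sample provided by Theorem 2.1. Let $v=\sigma^2$ in case (i), and $v=\sigma^2(1+n^{1/(2\beta)-1+\delta})$ in case (ii).

Total variation does not increase under measurable maps. Hence any band computed from $Z$ has, up to $O(n^{-c})$, the same coverage probability and the same distribution of width as under $N(0,v)$ errors. The bound is uniform over all procedures.

In case (i), the Gaussian model is also a submodel of (2.1). For every loss function depending on $m$ and taking values in $[0,1]$, the minimax risk under $(A_S)$ and $(A_E)$ therefore equals the Gaussian minimax risk up to $O(n^{-c})$.

As an example we treat data-driven local bandwidths, using the Gaussian splitting studied by Rasines and Young (2023). Let $\zeta\sim N(0,vI_n)$ be independent of $Z$, and let $\gamma=\gamma_n>0$. Choose nonzero weight vectors $w(x)\in\mathbb R^n$, $x\in[0,1]$, by any measurable rule based on $Z+\zeta/\gamma$. They may be local polynomial weights with locally selected bandwidth and degree. For the chosen weights, let $t_\alpha$ be the $(1-\alpha)$-quantile of $\sup_x|w(x)^T\zeta^*|/\|w(x)\|$, where $\zeta^*\sim N(0,v(1+\gamma^2)I_n)$.

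**PROPOSITION 3.1** *Under the assumptions of Theorem 2.1, uniformly over all such rules,*

$$P\Big(\Big|\sum_jw_j(x)\big(Z_j-\gamma\zeta_j-m(x_j)\big)\Big|\le t_\alpha\|w(x)\|\ \text{ for all }x\Big)=1-\alpha+O(n^{-c}).$$

This band covers the smoothed regression function. To cover $m$ itself, the bias must be handled as in the Gaussian model.

These statements are asymptotic, and we make no claim about moderate sample sizes. Note also that Theorem 2.2 excludes a common reduction for all procedures. It does not say that a particular band is invalid.

## 4. PROOFS

Throughout, $n$ is sufficiently large.

*Proof of Lemma 2.1* Quantities attached to a failed bin are set to zero. The quantities whose expectations we take are bounded, at least in $L^2$, by powers of $n$. Events of negligible probability therefore change these expectations only negligibly.

We use two standard bounds. First, if $V_1,\dots,V_B$ are independent, bounded by a power of $n$ and $\tilde O(v)$, then truncation and Hoeffding's inequality give $\sum(V_i-EV_i)=\tilde O(\sqrt B\,v)$. Second, a martingale started at zero, with jumps bounded by $v$ and predictable variation at most $kv^2$, is $\tilde O(\sqrt k\,v)$. This follows from Bernstein's inequality for martingales; see Shorack and Wellner (1986, Appendix B).

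Put $s=S/N$. For the list after Step 1 or Step 2, put $P_i=r^i\sum_jy_j^i$ and $Q=P_2-k$. We show by induction on the level that failure has negligible probability and that, after each of these two steps,

$$s=\tilde O(B/\sqrt k),\qquad Es-\bar\Delta_I\ \text{ is negligible}, \tag{4.1}$$

$$Q-EQ=\tilde O(B^3k\sqrt\omega),\qquad (EQ)^+=\tilde O(B^9k\omega), \tag{4.2}$$

$$P_3-k\kappa-D_I=\tilde O(B^5N/\sqrt{N_0}), \tag{4.3}$$

$$P_4=\tilde O(B^2N). \tag{4.4}$$

Since $kW/N^2=1+Q/k$, the bounds (4.1) and (4.2) make failure at $t=0$ negligible.

*(a) Step 1 at level 0.* Here $k=N=N_0$, the left side of (4.3) vanishes, and $EQ\le N\Delta^2\le1=k\omega$. The other assertions follow from (2.4) and Hoeffding's inequality.

*(b) Step 2.* After multiplication by $r$, the appended numbers are at most $B$ in absolute value, and their squares sum to at most $k$. They change $s$ by a centered term $\tilde O(k^{-1/2})$, $P_3$ by $\tilde O(B^2\sqrt k)$, and $P_4$ by at most $B^2k$. So (4.1), (4.3) and (4.4) persist.

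The variable $Q$ is replaced by $\max(Q,-B^4k\sqrt\omega)$. This map is a contraction, so the first part of (4.2) persists. If $EQ\ge-B^4k\sqrt\omega/2$, then $Q$ is altered only with negligible probability. Otherwise the new value is negative, except with negligible probability. So the second part persists too. From now on we also have $Q=\tilde O(B^4k\sqrt\omega)$.

*(c) Step 3.* Put

$$A_i=(N/W)^i\sum_jy_j^i,\qquad c_i=W^{-i/2}\sum_jy_j^i=A_i/A_2^{i/2}.$$

Thus $A_2=N^2/W$. At time zero, $A_i=(k/P_2)^iP_i$. At the final time, $A_i=(k'/P_2')^iP_i'$, where $P_i'=(r')^i\sum_jy_j^i$.

For the analysis, stop the process when it fails or leaves the region

$$k'/2\le A_2\le2k,\qquad A_4\le B^3N. \tag{4.5}$$

It starts in this region except with negligible probability. Let $d=4B^5N/k^2\le4B^{-25}$. In the region,

$$c_3^2\le c_4\le d,\qquad |c_5|\le d^{5/4},\qquad 1/A_2\le d.$$

By (2.6), a jump of $X_\pm$ replaces the list by the eigenvalues of $\operatorname{diag}(y)-(u/N)yy^T$, where $u=\pm J/(1\pm Js)=\tilde O(1)$. Put $b=u/\sqrt{A_2}$ and $g=1-2bc_3+b^2$. Taking traces, we find the new power sums of orders two, three and four to be

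$$Wg,\qquad W^{3/2}(c_3-3bc_4+3b^2c_3-b^3),$$

$$W^2\big(c_4-4bc_5+b^2(4c_4+2c_3^2)-4b^3c_3+b^4\big).$$

Moreover $g^{-i}=1+2ibc_3-ib^2+\tilde O(b^2d)$ for $i\le4$. When we multiply out, the terms $3b^2c_3$ and $4b^2c_4$ cancel. The increments at a jump are therefore

$$\begin{aligned}
s:&\quad -u/A_2,\\
A_2:&\quad 2uc_3A_2^{1/2}-u^2+\tilde O(d),\\
A_3:&\quad u(6c_3^2-3c_4)A_2-u^3+\tilde O(d^{3/2}k^{1/2}),\\
A_4:&\quad u(8c_3c_4-4c_5)A_2^{3/2}+\tilde O(1+A_3^2/A_2^2+d^{7/4}k).
\end{aligned} \tag{4.6}$$

Between jumps, the shift in (2.7) acts as the operator $1-\xi(\pi_+-\pi_-)\,dt\,\partial$. The motion is thus given by the terms of (4.6) that are linear in $u$, with $u$ replaced by $-J(\pi_+-\pi_-)\,dt$.

The sums of $u$, $u^2$ and $u^3$ over the two kinds of jumps, weighted by their intensities, are

$$J(\pi_+-\pi_-),\qquad 1-\kappa s+\tilde O(s^2),\qquad \kappa+\tilde O(|s|). \tag{4.7}$$

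Hence the linear terms in (4.6), together with the motion between jumps, form martingales. The total intensity is at most one, so the number of jumps is $\tilde O(k)$. We now treat the four processes in turn, up to and including the stopping time.

The process $s$ is a martingale with jumps $\tilde O(B/k)$. It therefore remains $\tilde O(B/\sqrt k)$.

For $A_2$, (4.6) and (4.7) give

$$A_2(t)=A_2(0)-t+M_t+\tilde O(kd),\qquad kd\le4B^5k\omega. \tag{4.8}$$

Here $M_t$ is the sum of $\kappa\int_0^ts$ and a martingale with jumps $\tilde O(\sqrt{dk})$. So $M_t=\tilde O(B^3k\sqrt\omega)$. Since $A_2(0)=k^2/(k+Q)$, it follows that

$$A_2(t)-(k-t)=\tilde O(B^4k\sqrt\omega)=\tilde O(B^{-10}k'). \tag{4.9}$$

For $A_3$, note that $N/\sqrt{N_0}=\sqrt{Nk\omega}$. By (2.5) and (4.3), $P_3=\tilde O(\sqrt{Nk})$, and so $A_3(0)-P_3=\tilde O(B^4N/\sqrt{N_0})$. The martingale part of $A_3$ is $\tilde O(dk^{3/2})$. Its drift up to time $t$ is $-\kappa t+\tilde O(B\sqrt k+d^{3/2}k^{3/2})$. Thus

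$$A_3(t)=(k-t)\kappa+D_I+\tilde O(B^5N/\sqrt{N_0})=\tilde O(\sqrt{Nk}). \tag{4.10}$$

For $A_4$, the martingale formed by the linear terms is $\tilde O(d^{5/4}k^2)=\tilde O(N)$. By (4.10), the remainders sum to

$$\tilde O\big(k+Nk^2/k'^2+d^{7/4}k^2\big)=\tilde O(B^2N).$$

So $A_4(t)=\tilde O(B^2N)$.

These bounds keep the process strictly inside (4.5) and away from (2.8). It is therefore stopped only with negligible probability. The martingale property now shows that (4.1) holds at all times. At the final time $M=M_{k-k'}$ satisfies $EM=\tilde O(k\Delta)=\tilde O(k\omega)$, because $\Delta\le1/N_0\le\omega$.

Finally, $Q'=P_2'-k'$ equals $k'^2/A_2-k'$. Expanding this expression and $A_2(0)$ to first order, we obtain from (4.8) and (4.9)

$$Q'=Q-M+\tilde O(B^9k\omega).$$

So (4.2) holds for $Q'$, with the same right sides. Also $P_2'/k'=1+\tilde O(B^5\sqrt\omega)$. Hence

$$P_3'-k'\kappa-D_I=\tilde O(B^5N/\sqrt{N_0}),\qquad P_4'=\tilde O(B^2N).$$

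*(d) Step 1 at the next level.* The quantities $Q$, $P_3-k\kappa-D_I$ and $P_4$ of the parent are the sums of the corresponding final quantities of its $B$ independent children. Its $s$ is the average of theirs.

From child to parent, $N$ and $k\omega$ are multiplied by $B$, $k$ by $R\le B$, and $k\sqrt\omega$ by $R^{11/2}\ge\sqrt B$. Summation gives (4.3), (4.4) and the assertions on expectations. Hoeffding's inequality and $\Delta\le k^{-1/2}$ give the rest of (4.1) and (4.2).

The number of levels is bounded and there are at most $n$ bins, so the lemma follows. □

*Proof of Lemma 2.2* We begin with a bound in $L^2(P_0)$. Let $\Pi_l$ be the projection onto vectors that are constant on the bins of level $l$, and put

$$\Gamma=\sum_{l<l^*}(r_l-r_{l+1})\Pi_l,\qquad 0\le\Gamma\le\mathrm{Id}.$$

Since $J^2(\mu_{I+}+\mu_{I-})=k-k'$, the Poisson generating function gives $E_0\Lambda(\theta)\Lambda(\tilde\theta)=\exp(\theta^T\Gamma\tilde\theta)$. Comparing Taylor coefficients, we obtain for every linear combination $\Phi$ of polynomials and exponentials

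$$E_0\big|[\Lambda(\nabla)\Phi](0)\big|^2=\sum_{i\ge0}\frac{\langle\nabla^i\Phi(0),\Gamma^{\otimes i}\nabla^i\Phi(0)\rangle}{i!}\le\sum_\alpha\frac{|\partial^\alpha\Phi(0)|^2}{\alpha!}. \tag{4.11}$$

Take $\Phi(\theta)=\exp(\sum\theta_j\Delta_j)-F(\theta)$. As $\sum\Delta_j^2=o(1)$ on a segment, the right side is

$$\exp\Big(\sum\Delta_j^2\Big)-\prod(1+\Delta_j^2)\le C\sum\Delta_j^4.$$

This proves the second assertion.

For the first, let $X^I$ collect the counts of $I$ and of all its descendants. Let $\Lambda^I$ and $F^I$ be the corresponding factors of $\Lambda$ and $F$. For $z\in\mathbb C$ define

$$\begin{aligned}
g_I(x,z)&=E\big[G_{k-k'}(z);\ X^I=x,\ I\text{ does not fail}\big],\\
\bar g_I(x,z)&=P_0(X^I=x)\,[\Lambda^I(\nabla)F^I](z,\dots,z)\big|_{X^I=x}.
\end{aligned}$$

Write $\|\cdot\|_1$ for the sum of absolute values over $x$. Inequality (4.11) holds equally for $\Lambda^I$. Applied to a translate of $F^I$, it gives

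$$\|\bar g_I(\cdot,z)\|_1\le\Big(E_0\big|[\Lambda^I(\nabla)F^I](z,\dots,z)\big|^2\Big)^{1/2}\le\exp(N\Delta|z|+N\Delta^2). \tag{4.12}$$

We prove by induction on the level that $\|g_I(\cdot,z)-\bar g_I(\cdot,z)\|_1$ is negligible, uniformly on

$$\mathcal D_l=\{z:\ |z|\le2\sqrt{k'}/N,\ \ |\operatorname{Re}z|\le2J/N\}.$$

Taking $z=0$ at the highest level, the lemma then follows from Lemma 2.1 and the independence of the bins of that level.

*(a) A Fourier bound.* Fix $0\le t\le k-k'$ and put $\nu_\pm=(k-k'-t)\pi_\pm$. For a pair $x=(x_+,x_-)$ of nonnegative integers define

$$T_x^tH(z)=\prod_\pm\Big[e^{-\nu_\pm}\frac{\nu_\pm^{x_\pm}}{x_\pm!}(1\pm\xi\partial)^{x_\pm}\Big]H\big(z-\xi(\nu_+-\nu_-)\big).$$

For other integer pairs put $T^t_x=0$. Let $H$ be a polynomial. Summing against $e^{ix\cdot w}$, using Taylor's formula, and inverting, we find

$$T^t_xH(z)=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}\exp\Big(-ix\cdot w+\sum_\pm\nu_\pm(e^{iw_\pm}-1)\Big)H(z+z_w)\,dw, \tag{4.13}$$

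where $z_w=\xi\nu_+(e^{iw_+}-1)-\xi\nu_-(e^{iw_-}-1)$. The exponential has modulus $e^{-V}$, with $V=\sum_\pm\nu_\pm(1-\cos w_\pm)$. Using the Cauchy–Schwarz inequality for the first bound, we have

$$|z_w|^2\le2(k-k'-t)V/N^2,\qquad |\operatorname{Re}z_w|\le JV/N. \tag{4.14}$$

Put

$$\mathcal E_t(z)=\exp\Big(\frac{3N}B|\operatorname{Re}z|+\frac{(1+2/B)N^2}{2(k-t)}|z|^2\Big),\qquad \varphi=\frac{k'}{k-t}\ge R^{-9}.$$

We have $|z+z_w|^2\le(1+\varphi/2)|z_w|^2+3|z|^2/\varphi$. For $z\in\mathcal D_l$, (4.14) therefore yields

$$\log\mathcal E_t(z+z_w)\le\big(1-\varphi/2+(2+3J)/B\big)V+7.$$

Since $J/B=o(R^{-9})$, this gives

$$e^{-V}\mathcal E_t(z+z_w)\le e^7\exp(-R^{-9}V/4),\qquad z\in\mathcal D_l. \tag{4.15}$$

*(b) Failures in Steps 2 and 3.* Every real list satisfies

$$|G(z)|^2=\prod_j(1+2y_j\operatorname{Re}z+y_j^2|z|^2)\le\exp(2S\operatorname{Re}z+W|z|^2).$$

Step 2 changes $S$ by at most $\sqrt2N/B$, and does not raise $W$ above $W^\circ$. A jump in Step 3 changes $s$ and $\log W$ by $o(1/B)$, because $|c_3|\le1$ and $A_2\ge k'/2$ before failure. So if Step 1 has been passed, then $|G_t|\le\mathcal E_t$ up to and including the failure time. By (4.13) and (4.15), $|T^t_xG_t(z)|\le e^7$ on $\mathcal D_l$ at all these times.

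Up to the failure time, $H_t(0)$ is the likelihood ratio of the counting processes with respect to Poisson processes of rates $\pi_\pm$. Indeed, it is multiplied by $1\pm\xi S$ at jumps, and has logarithmic derivative $-\xi(\pi_+-\pi_-)S$ between them. Under the Poisson law,

$$T^0_xG_0(z)=E_0\big[H_{k-k'}(z);\ X(k-k')=x\big].$$

Split this expectation at the failure time $t^*$, use the strong Markov property, and change measure. Given $G_0$, we obtain

$$T_x^0G_0(z)=E\big[G_{k-k'}(z);\,X(k-k')=x,\text{ no failure}\big]+E\big[T^{t^*}_{x-X(t^*)}G_{t^*}(z);\text{ failure}\big]. \tag{4.16}$$

The last term is at most $e^7$ times the conditional probability of failure. Moreover, the average of $G_0$ over the signs in Step 2 is the polynomial produced by Step 1.

*(c) The induction.* At level 0, let

$$h(z)=E[G(z);\text{ no failure in Step 1}],\qquad \bar h(z)=EG(z),$$

where $G$ belongs to the list of residuals. At a higher level, let $h$ and $\bar h$ be the products over the children of their functions $g$ and $\bar g$. These also depend on the counts of the descendants. At such a level, Step 1 cannot fail unless a child has failed.

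Differentiation along the diagonal is $\sum_{j\in I}\partial_j$. Hence $\bar g_I=T^0_x\bar h$ exactly, where $x$ is the pair of counts of $I$ itself. By (4.16) and Lemma 2.1, $g_I=T_x^0h$ on $\mathcal D_l$ up to an error that is negligible uniformly in $x$, after summation over the counts of the descendants.

It remains to bound $T_x^0(h-\bar h)$. At level 0,

$$E|G(z)|^2=\prod_j(1+2\Delta_j\operatorname{Re}z+|z|^2Ee_j^2)\le\mathcal E_0(z)^2.$$

By the Cauchy–Schwarz inequality, $|h-\bar h|$ is at most a negligible multiple of $\mathcal E_0$. So (4.13) and (4.15) give a negligible bound.

At a higher level, (2.8), (4.12) and $2N\Delta|z|\le N^2|z|^2/k+k\Delta^2$ show that $\|h-\bar h\|_1\le C\mathcal E_0$ everywhere. The part of (4.13) with $V>B$ therefore contributes $O(e^{-R/4})$. If $V\le B$, then (4.14) shows that $z+z_w$ lies in

$$\mathcal D_{l-1}=\{z:\ |z|\le2\sqrt{Bk}/N,\ \ |\operatorname{Re}z|\le2JB/N\}.$$

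On this set the bounds (4.12) for the children are at least one, and their product is $O(1)$. The induction hypothesis then makes $\|h-\bar h\|_1$ negligible there.

We have obtained a negligible bound for each $x$, and we sum it over $x_\pm\le n$. Larger counts have negligible probability both under $P_0$ and in the construction. Their contribution is negligible by (4.12) and the Cauchy–Schwarz inequality for $\bar g_I$, and by $|G_{k-k'}|\le C$ on $\mathcal D_l$ for $g_I$. □

*Proof of Lemma 2.3* We use the following result of Rio (2009). A sum of independent centered variables $V_i$ can be coupled with a centered normal variable of the same variance, with mean squared difference at most $C\sum EV_i^4/\sum EV_i^2$, where $C$ is absolute. For centered binomial variables this bound is an absolute constant. Passing to the limit gives the same for centered Poisson variables.

Work on one segment, under $P_0$. For each level and each sign, arrange the bins in a binary tree by repeated halving. For a node $v$, let $X_v$ and $\mu_v$ be the total count and its mean. If $v$ has halves $v_1,v_2$, put $p_v=\mu_{v_1}/\mu_v$.

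Couple $X_v-\mu_v$ at the root with $G_v\sim N(0,\mu_v)$. Proceeding downwards, couple the conditionally binomial variable $X_{v_1}$ with a new standard normal variable $\zeta_v$, so that

$$X_{v_1}-p_vX_v-\sqrt{X_vp_v(1-p_v)}\,\zeta_v$$

has bounded conditional mean square. Set

$$G_{v_1}=p_vG_v+\sqrt{\mu_vp_v(1-p_v)}\,\zeta_v,\qquad G_{v_2}=G_v-G_{v_1}.$$

Doing this independently for all levels and signs yields independent variables $G_{I\pm}\sim N(0,\mu_{I\pm})$.

Put $\epsilon_v=X_v-\mu_v-G_v$. The variable $\epsilon_{\rm root}$ and the variables $\epsilon_{v_1}-p_v\epsilon_v$ are martingale differences. Their variances are bounded, since $E(\sqrt{X_v}-\sqrt{\mu_v})^2\le1$.

Let $t_{I\pm}=\pm J\bar\Delta_I$, and let $t_v$ be the $\mu$-weighted average of these numbers over $v$. For each tree,

$$\sum_It_I\epsilon_I=t_{\rm root}\,\epsilon_{\rm root}+\sum_v(t_{v_1}-t_{v_2})(\epsilon_{v_1}-p_v\epsilon_v).$$

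By (2.3) and $2\beta>1$, the variance of this sum is at most

$$CJ^2\Big(\Delta^2+\sum_{i\ge0}2^i(2^{-i}n^{-1/2})^{2\beta}\Big)\le CJ^2(\Delta^2+n^{-\beta}).$$

Let $\Lambda_2=\exp\sum(tG-\mu t^2/2)$, where the sum runs over all $(I,\pm)$ in the segment. This is the likelihood ratio of independent $N(\mu t,\mu)$ variables. We have

$$\log\frac{\Lambda_1}{\Lambda_2}=\sum t\epsilon+\sum(X-\mu)\big(\log(1+t)-t\big)+O\Big(\sum\mu|t|^3\Big).$$

Since $J^2\sum\mu\le3\sqrt n$, the mean square of this expression is at most $CJ^2(\Delta^2+n^{-\beta}+\sqrt n\Delta^4)$. Also $\sum\mu t^2=O(n^{-2c_0})$ and $|t|\le J\Delta$. By Bernstein's inequality, $\Lambda_1$ and $\Lambda_2$ thus lie in $[1/2,2]$ except with negligible probability.

Now draw the $G$'s from their conditional law, under this coupling, given the counts actually produced. This kernel depends only on the $\mu$'s. The squared Hellinger distance of its output from the law of independent $N(\mu t,\mu)$ variables is at most $E(\sqrt p-\sqrt{\Lambda_2})^2$, computed under the coupling.

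Where both likelihood ratios lie in $[1/2,2]$,

$$(\sqrt p-\sqrt{\Lambda_2})^2\le C\big(|p-\tilde\Lambda|+(\tilde\Lambda-\Lambda_1)^2+\log^2(\Lambda_1/\Lambda_2)\big).$$

The complementary event contributes negligibly, by Lemma 2.2 and because $\tilde\Lambda$ and $\Lambda_2$ are bounded in $L^2$.

Squared Hellinger distances are subadditive over the at most $\sqrt n$ independent segments. Their sum is

$$O\big(J^2(\sqrt n\Delta^2+n^{1/2-\beta}+n\Delta^4)\big)=O(n^{-c}).$$

The variables $U_I=J(G_{I+}-G_{I-})$ have the asserted property. □

*Proof of Theorem 2.1* First suppose that (2.4) holds. Add $k-k'$ times the centering constant to each $U_I$, and form the vector $\sum_IU_I\mathbf 1_I/|I|$ on the retained indices. By Lemma 2.3, its law is within $O(n^{-c})$ of $N(\Gamma m,\Gamma)$, where $m=(m_j)$.

Put $\varrho=1-r_{l^*}$. Add an independent $N(0,\varrho\,\mathrm{Id}-\Gamma)$ vector and divide by $\varrho$. Since $\varrho\,\mathrm{Id}-\Gamma=\sum_l(r_l-r_{l+1})(\mathrm{Id}-\Pi_l)$ and $B^\beta\le R^9$, (2.3) gives

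$$\|\varrho m-\Gamma m\|\le C\sum_lr_l\sqrt n\,(N_l/n)^\beta\le C\sqrt n\,(N_0/n)^\beta=O(n^{-c}). \tag{4.17}$$

The resulting vector is therefore within $O(n^{-c})$ of $N(m,\varrho^{-1}\mathrm{Id})$.

Under the latter law, the average over a cell has variance $1/(\varrho N_0)$. By sufficiency of the sample mean, it can be randomized into $N_0+2$ independent normal variables with the same mean and with variance $(N_0+2)/(\varrho N_0)$. Keep as many of them as the cell originally had observations. Replacing their common mean by the individual $m_i$ costs $O(n^{-c})$, as in (4.17).

We have thus produced a Gaussian sample with variance $1+O(B^{31}/N_0)$. Its law does not depend on the observations set aside, so the conditioning on them may be removed.

Next we remove (2.4). By $(A_E)$ and a diagonal argument, there is $\tau=n^{o(1)}$ such that $P(\max_i|\varepsilon_i|>\tau/2)$ is negligible. We may therefore replace $\varepsilon_i$ by $\varepsilon_i1\{|\varepsilon_i|\le\tau/2\}$. The variances remain at most one, and the means change negligibly, so (2.3) still holds.

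Split the sample into odd and even indices. Both halves satisfy (2.3). For each segment of the odd half, use as centering constant the average of the $\lceil n^{2\beta/(2\beta+1)}\rceil$ even observations nearest to it in index. Its error on the segment is $\tilde O(n^{-\beta/(2\beta+1)})$. Since $\beta/(2\beta+1)>1/4$, (2.4) holds conditionally on the even half, outside an event of negligible probability.

The output for the odd half is then, up to $O(n^{-c})$, Gaussian and independent of the even half. We may thus use this output to compute centering constants for the even half, and convert that half in the same way.

Choose $a$ close to $1-1/(2\beta)$ and $\rho$ small, and add further normal noise if necessary. For every $\beta\in(1/2,0.65]$ and $\delta>0$ we obtain

$$\mathrm{Def}_n(\eta)=O(n^{-c}),\qquad \eta=n^{1/(2\beta)-1+\delta}.$$

This proves (ii).

For (i) we may assume $\beta_0<\beta\le0.65$. For small $\delta$ we then have $\eta^2n^{1/(2\beta+1)}=O(n^{-c})$. Let $\Pi$ average over consecutive groups of about $n^{2\beta/(2\beta+1)}$ indices, and replace the output $Z$ by

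$$\Pi Z+(1+\eta)^{-1/2}(Z-\Pi Z).$$

If $Z\sim N(m,(1+\eta)I_n)$, the Kullback–Leibler divergence of the new law from $N(m,I_n)$ is at most

$$C\eta^2\big(\operatorname{rank}\Pi+\|m-\Pi m\|^2\big)\le C\eta^2n^{1/(2\beta+1)}.$$

This proves (i). □

*Proof of Theorem 2.2* The notation of this proof is independent of that in Sections 2.1 and 2.2. We construct a prior and an event concerning the parameters and $Z$. The event has probability tending to one in the Gaussian model, and to zero for every randomization of (2.1).

*(a) The prior.* Since $\beta<\beta_0$, we can choose $p>2\beta/(2\beta+1)$ and $a,b$ with

$$1-\frac1{2\beta}<a<b<\min\Big\{1-\frac1{2\beta}+\delta,\ \frac{1-p}2\Big\}.$$

Put

$$N=2\lfloor n^a\rfloor,\qquad k=\lfloor n^{p-a}\rfloor,\qquad G=\lfloor n/(3kN)\rfloor,\qquad K=Gk,$$

$$\gamma=n^{-b},\qquad \rho=N^{1/2}(N/n)^\beta/\log n.$$

Then

$$\gamma N\to0,\qquad\gamma^2G\to\infty,\qquad\eta_n=o(\gamma),\qquad\rho\to0,\qquad K\rho^2\to\infty. \tag{4.18}$$

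Form $G$ consecutive blocks of $3kN$ indices. On block $g$, let $\psi_g$ be a unit vector that rises linearly from zero on the first third, is constant on the middle third, and falls linearly to zero on the last third.

Divide each middle third into $k$ stretches of length $N$. On stretch $j$, with local index $i=1,\dots,N$, put

$$\chi_j(i)=\sqrt{2/N}\,\sin(2\pi i/N),\qquad \Sigma_j=\operatorname{diag}\big(\sin(2\pi i/N)\big).$$

The vectors $\psi_g$ and $\chi_j$ are orthonormal.

Let $\theta_g\sim N(0,1)$, $\vartheta_j\sim N(0,\rho^2)$ and fair signs $s_j$ all be independent. The mean vector is $f=\sum\theta_g\psi_g+\sum\vartheta_j\chi_j$. The errors are normal with diagonal precision matrix

$$\Omega=(1+\gamma)I_n+\gamma\sum_js_j\Sigma_j.$$

Their variances lie in $[1-2\gamma,1]$. Since $N$ is even, $\det\Omega$ does not depend on the signs, and $\chi_j^T\Sigma_j\chi_j=\psi_g^T\Sigma_j\psi_g=0$.

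With prior probability tending to one, $\max_i|f_i|\le L$ and, by $(A_D)$,

$$|f_i-f_{i'}|\le o(1)\,(|i-i'|/n)^\beta\le L|x_i-x_{i'}|^\beta+(\log n/n)^\beta\quad\text{for all }i,i'.$$

The function $m(x)=\min_i(f_i+L|x-x_i|^\beta)$, truncated to $[-L,L]$, then obeys $(A_S)$ and satisfies $|m(x_i)-f_i|\le(\log n/n)^\beta$. As $\beta>1/2$, replacing $f$ by $(m(x_i))$ changes both normal models by $o(1)$ in total variation. We may therefore work with $f$.

For $Z\in\mathbb R^n$ put

$$D_j=\operatorname{sign}(\chi_j^TZ)\in\{-1,1\},\qquad t_g=\theta_g+10k^{-1/2}\sum_{j\in g}D_js_j.$$

Consider the event

$$\mathcal A=\Big\{\sum_jD_j\vartheta_j\ge\frac{K\rho^2}2\Big\}\cap\Big\{\sum_g\Big(\frac{\psi_g^TZ}2-t_g\Big)^2\le G\Big(100.5+\frac\gamma2\Big)\Big\}.$$

*(b) The Gaussian model.* Let $Z\sim N(f,(1+\eta_n)I_n)$. The variables $D_j\vartheta_j$ are independent, with mean $(\sqrt{2/\pi}+o(1))\rho^2$ and variance at most $\rho^2$. The signs $s_j$ are independent of $(Z,\theta)$. The squares in the second sum are therefore independent, with mean $100.5+\eta_n/4$ and bounded variance. By Chebyshev's inequality and (4.18), $P(\mathcal A)\to1$.

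*(c) The first condition under a randomization.* Now let $Z$ be any randomization of $Y=f+\varepsilon$. All estimates below are uniform in the kernel. Put $c_j=\chi_j^T\varepsilon$.

Given $(Y,Z,\theta,s)$, the $\vartheta_j$ are independent and normal, with variance $\tilde\rho^2=(\rho^{-2}+1+\gamma)^{-1}$ and mean

$$\tilde\rho^2\chi_j^T\Omega\Big(Y-\sum_g\theta_g\psi_g\Big)=\tilde\rho^2\big((1+\gamma)\vartheta_j+\chi_j^T\Omega\varepsilon\big).$$

The last bracket differs from $c_j$ by $O(\rho+\gamma)$ in $L^2$. Since $K\rho^2\to\infty$, it follows that

$$\frac1{K\rho^2}\sum_jD_j\vartheta_j=\frac1K\sum_jD_jc_j+o_P(1).$$

So on $\mathcal A$, outside an event of vanishing probability,

$$K^{-1}\sum_jD_jc_j\ge0.4. \tag{4.19}$$

*(d) The second condition under a randomization.* Let $\mathcal G=\sigma(Y,Z,\vartheta)$ and $\tilde Y=Y-\sum\vartheta_j\chi_j$. The variables $D_j$ and $c_j=\chi_j^T\tilde Y$ are $\mathcal G$-measurable. Given $\mathcal G$, the parameters of different blocks are independent. Those of block $g$ have density proportional to

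$$\exp\Big(-\frac{2+\gamma}2\theta^2+(1+\gamma)\theta\,\psi_g^T\tilde Y+\sum_{j\in g}s_jh_j(\theta)\Big),$$

where $h_j(\theta)=-\frac\gamma2(\tilde Y-\theta\psi_g)^T\Sigma_j(\tilde Y-\theta\psi_g)$.

Each $h_j$ is affine, with slope $\kappa\gamma c_j/\sqrt k$. Here $\kappa$ is $\sqrt{kN/2}$ times the height of $\psi_g$, so $6^{-1/2}\le\kappa\le1$. Given also $\theta_g=\theta$, the signs are independent with means $\tanh h_j(\theta)$. Thus $\phi(\theta)=E(t_g\mid\mathcal G,\theta_g=\theta)$ satisfies

$$\phi'(\theta)=1+\frac{10\kappa\gamma}k\sum_{j\in g}D_jc_j\big(1-\tanh^2h_j(\theta)\big),$$

and

$$\operatorname{var}(t_g\mid\mathcal G,\theta_g)\ge100\Big(1-\frac1k\sum_{j\in g}h_j(\theta_g)^2\Big).$$

Summing out the signs adds the convex function $\sum\log\cosh h_j$ to the logarithm of the density of $\theta_g$. The Fisher information of this conditional density is therefore at most $2+\gamma$. Integration by parts and the Cauchy–Schwarz inequality give

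$$\operatorname{var}(\phi(\theta_g)\mid\mathcal G)\ge\frac{E(\phi'(\theta_g)\mid\mathcal G)^2}{2+\gamma}\ge\frac{2E(\phi'(\theta_g)\mid\mathcal G)-1}{2+\gamma}.$$

Combining the last three displays, we get

$$\operatorname{var}(t_g\mid\mathcal G)\ge100.5-\frac\gamma4+\frac{20\kappa\gamma}{2+\gamma}\cdot\frac1k\sum_{j\in g}D_jc_j-\frac Ck\sum_{j\in g}E\big((1+|c_j|)h_j(\theta_g)^2\mid\mathcal G\big).$$

Now $h_j(\theta_g)=-\gamma\,\varepsilon^T\Sigma_j\varepsilon/2$. Given the signs, the quadratic form has mean $O(\gamma N)$ and fourth central moment $O(N^2)$. The last term above thus has expectation $O(\gamma^2N)=o(\gamma)$. Also $20\kappa/(2+\gamma)\ge4$. So on (4.19), outside an event of vanishing probability,

$$\sum_g\operatorname{var}(t_g\mid\mathcal G)\ge G(100.5+\gamma). \tag{4.20}$$

It remains to pass from conditional variances to the sum of squares. Put $u_g=t_g-E(t_g\mid\mathcal G)$. With probability tending to one, $\max_j|c_j|\le\log n$. Then $|\phi'|\le2$, and

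$$E(u_g^4\mid\mathcal G)\le C\big(1+E(\theta_g^4\mid\mathcal G)\big).$$

Hence $\sum_gE(u_g^4\mid\mathcal G)=O_P(G)$. By conditional independence,

$$\|u\|^2=\sum_g\operatorname{var}(t_g\mid\mathcal G)+O_P(\sqrt G),\qquad \max_g\operatorname{var}(t_g\mid\mathcal G)=O_P(\sqrt G).$$

The vector with coordinates $t_g-\psi_g^TZ/2$ equals $u+w$, where $w$ is $\mathcal G$-measurable. With the convention $0/0=0$,

$$\|u+w\|^2\ge\|u\|^2-(u^Tw)^2/\|w\|^2.$$

The conditional mean of the subtracted term is at most $\max_g\operatorname{var}(t_g\mid\mathcal G)$. So, under (4.20), the second sum in $\mathcal A$ is at least $G(100.5+\gamma)-O_P(\sqrt G)$. Since $\gamma\sqrt G\to\infty$, we conclude that $P(\mathcal A)\to0$.

The difference between this probability and the one in (b) is at most the prior average of the total variation distances. Hence $\mathrm{Def}_n(\eta_n)\to1$. □

*Proof of Proposition 3.1* Suppose that $Z$ is exactly Gaussian with variance $v$. Then $Z+\zeta/\gamma$ and $Z-\gamma\zeta$ are uncorrelated, hence independent. Given the first vector, the errors of the second have the law of $\zeta^*$. The supremum defining $t_\alpha$ is a nonzero seminorm of $\zeta^*$, so its distribution is continuous. The coverage probability is thus exactly $1-\alpha$. Theorem 2.1 bounds the error made in replacing $Z$ by a Gaussian sample. □
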